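# How Many Draws per Distribution? Optimal Gibbs Posteriors for Multivariate Distribution-on-Distribution Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In distribution-on-distribution regression, the covariate and response measures are usually seen only through samples. We determine the cost of this sampling in every dimension $d\ge2$. We consider $n$ pairs of measures on the torus, $m$ draws from each measure, a parametric regression map, and random error maps of class $C^{1+s}$ whose law is unspecified. When $m$ is at least a power of $n$, the minimax rate is, up to constants,
$$n^{-1/2}+\max_{j\ge2}\,(nm^j)^{-\frac{2+js}{(j-1)d+2js}},$$
and a Gibbs posterior based on a debiased Wasserstein loss attains it. Root-$n$ estimation is possible if and only if $m\gtrsim n^\gamma$, for an explicit $\gamma\in(0,d/4)$. Above this threshold, the posterior merges with the one based on perfectly observed measures. For nonparametric smooth regression maps, the same rate holds up to an arbitrarily small power of $n$.

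## 1 INTRODUCTION

Optimal transport gives an interpretable way to regress one probability distribution on another. In the model of Ghodrati and Panaretos [2022], the response is obtained by pushing the covariate through an unknown optimal map $T_0$, and then through a random optimal map whose mean is the identity. Ng [2024] parameterized $T_0$ and used a Gibbs posterior, so that the law of the error maps need not be modelled. On the real line, that posterior contracts at a nearly parametric rate, provided each measure is known to Wasserstein accuracy about $1/n$. This calls for roughly $n^2$ draws per measure. Higher dimensions, and maps outside the parametric family, were left open.

Less is known in higher dimensions. Ghodrati and Panaretos [2023] proved identifiability and upper bounds for perfectly observed measures. Nguyen et al. [2026] proved consistency of a generalized posterior based on a sliced Wasserstein loss. Neither result says how many draws per measure are needed. In particular, they do not say whether a parametric model for $T_0$ removes the curse of dimensionality when the errors are unspecified.

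In this work, we answer both questions. For error maps of class $C^{1+s}$, $s>0$, define
$$r_j=(nm^j)^{-\frac{2+js}{(j-1)d+2js}},\qquad \epsilon_{n,m}=n^{-1/2}+\max_{j\ge2}r_j,\qquad \gamma=\max_{j\ge2}\frac{(j-1)d-4}{2j(2+js)}, \tag{1}$$
where $j$ ranges over integers. We show that $\epsilon_{n,m}$ is the minimax rate and that $n^\gamma$ is the critical number of draws. As $s\downarrow0$, $\gamma$ tends to $d/4$. The curse of dimensionality therefore persists, even with one unknown scalar and a known covariate.

Nevertheless, far fewer draws are needed than plug-in arguments suggest. The table compares three requirements on $m$ for $s=1$. The first two use known rates for estimating a measure [Niles-Weed and Berthet, 2022] and a squared Wasserstein distance [Manole et al., 2024], with logarithms omitted.

| Requirement | $d=2$ | $d=3$ | $d=10$ |
|---|---|---|---|
| Wasserstein accuracy $1/n$ | $n^2$ | $n^{5/2}$ | $n^6$ |
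| Plug-in bias bound below $n^{-1/2}$ | $n^{1/2}$ | $n^{5/8}$ | $n^{3/2}$ |
| Necessary and sufficient (this paper) | $n^{4/63}$ | $n^{11/96}$ | $n^{13/24}$ |

Section 2 collects background and related work. Section 3 specifies the model and the loss and states the results. Section 4 discusses their limits. All proofs are in Appendix A.

## 2 BACKGROUND

### 2.1 WASSERSTEIN SPACE

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ with $d\ge2$, and let $d_{\mathcal W}$ be the 2-Wasserstein distance on $\mathbb T^d$. We identify measures with their densities. We use two standard facts [Caffarelli, 1992, Cordero-Erausquin, 1999; see also Manole et al., 2024].

First, let $u\in C^2(\mathbb T^d)$ satisfy $I+\nabla^2u\succ0$. Then $\mathrm{id}+\nabla u$ is a diffeomorphism, and it is the optimal map from any density to its pushforward. It moves $x$ by the torus distance $|\nabla u(x)|$, and its inverse has the same form.

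Second, let $\rho,g$ be densities that are bounded below and bounded in $C^\alpha$, $0<\alpha<1$. The optimal map from $g$ to $\rho$ is $\mathrm{id}+\nabla V$, where $\int V=0$ and
$$\mathcal M(\rho,V):=\rho(\mathrm{id}+\nabla V)\det(I+\nabla^2V)=g. \tag{2}$$
Moreover $\|V\|_{C^{2+\alpha}}\le C$ and $I+\nabla^2V\succeq I/C$, with $C$ depending only on $d$, $\alpha$ and those bounds.

### 2.2 GIBBS POSTERIOR DISTRIBUTION

An empirical risk $R_n$, a prior $\Pi$ and a learning rate $\omega>0$ define the Gibbs posterior [Bissiri et al., 2016, Syring and Martin, 2023]
$$\Pi_n(d\theta)\propto e^{-\omega nR_n(\theta)}\,\Pi(d\theta). \tag{3}$$
Throughout, $\omega$ is an arbitrary fixed number.

### 2.3 FREQUENCY BANDS

Fix a smooth even function $\varphi$ equal to 1 on $\{|\xi|\le1\}$ and to 0 on $\{|\xi|\ge2\}$. For dyadic $N$, let $S_N$ be the Fourier multiplier $\varphi(\cdot/N)$, and let $\Delta_N=S_N-S_{N/2}$. For mean-zero $v$, put $\|v\|_{-1,q}=\inf\{\|\mathbf f\|_q:\operatorname{div}\mathbf f=v\}$. For $g$ bounded in $C^s$ and $\alpha<s$, the standard band estimates are
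$$\|\Delta_Ng\|_\infty\lesssim N^{-s},\qquad\|\Delta_Ng\|_{C^\alpha}\lesssim N^{\alpha-s}.$$
Also $\|v\|_{-1,q}\lesssim N^{-1}\|v\|_q$ whenever $v$ is in the range of $\Delta_N$.

### 2.4 OTHER RELATED WORKS

The closest minimax result is that of Bourarach et al. [2026], who obtain sharp rates in $(n,m)$ for Wasserstein barycenters on the line; see also Peng et al. [2026]. Their estimators use order statistics, which are not available here. Li et al. [2026] give upper bounds for multivariate barycenters under the same two-level sampling.

Our loss uses the classical combination of Taylor expansion and sample splitting [Birgé and Massart, 1995, Koltchinskii and Li, 2023]. Discarding high-variance frequency interactions goes back to Kerkyacharian and Picard [1996] and Robins et al. [2008]. Our lower bound uses moment matching [Lepski et al., 1999], which Niles-Weed and Rigollet [2022] applied to Wasserstein distances.

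Regression adds a difficulty to the lower bound. Both competing laws must satisfy the model exactly, with error maps that are gradients and have mean equal to the identity. This is an infinite-dimensional nonlinear constraint, because compositions of gradients need not be gradients. We solve it by a fixed-point argument.

### 2.5 ADDITIONAL NOTATIONS

Constants in $\lesssim$ and $\asymp$ do not depend on $n$, $m$ or the law of the data within the model. For integer $k$, $\|f\|_{C^k}$ is the largest supremum norm of a partial derivative of order at most $k$. Fréchet derivatives are written $D^kF$.

## 3 DISTRIBUTION-ON-DISTRIBUTION REGRESSION

### 3.1 MODEL SPECIFICATION

Let $(\mu_i,\nu_i)$, $i\le n$, be independent pairs with law $P$. Given these pairs, we observe $m$ independent draws from each of the $2n$ measures. Fix $s>0$, $B>1$ and constants $B_k\ge(2\pi)^k$.

**Assumption 1.** *The density $p$ of $\mu$ satisfies $p\ge1/B$ and $\|p\|_{C^k}\le B_k$ for all $k$.*

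**Assumption 2.** *We have $\nu=T_\epsilon\#(T_0\#\mu)$, where $T_\epsilon=\mathrm{id}+\nabla u$ is independent of $\mu$ and*
$$\|\nabla u\|_{C^{1+s}}\le B,\qquad I+\nabla^2u\succeq I/B,\qquad\mathbb E\,T_\epsilon=\mathrm{id}.$$

Until Section 3.3.3, $T_0=T_{\theta_0}$ belongs to the family
$$T_\theta=\mathrm{id}+\nabla b_\theta,\qquad b_\theta=\sum_{k=1}^K\theta_k\phi_k,\qquad\theta\in\Theta.$$
The functions $\phi_k\in C^\infty(\mathbb T^d)$ have linearly independent gradients. The set $\Theta$ is compact and convex with $0$ in its interior, and $I+\nabla^2b_\theta\succ0$ on $\Theta$. Additive models, in which each $\phi_k$ depends on one coordinate, are included.

Let $\mathcal P$ be the resulting class of laws. Under any $P\in\mathcal P$, the density $g$ of $\nu$ is bounded below and bounded in $C^s$. We measure error in $L^2(Q)$, where $Q=\mathbb E\mu$. This norm is uniformly equivalent to the Lebesgue $L^2$ norm, and $\|T_\theta-T_{\theta_0}\|_{L^2(Q)}\asymp|\theta-\theta_0|$.

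Define
$$F(b,p,g)=\tfrac12d_{\mathcal W}^2\big((\mathrm{id}+\nabla b)\#p,\ g\big).$$
The loss under perfect observation is $\ell_i(b)=F(b,p_i,g_i)$. Write $R_n^\circ=n^{-1}\sum_i\ell_i$ and $R=\mathbb E\ell_i$. We regard functions of $b$ as functions of $\theta$ through $b_\theta$.

### 3.2 LOSS AND PRIOR SPECIFICATION

Suppose $m\ge n^\tau$ for a fixed $\tau>0$, which may be arbitrarily small. Set $k_1=K+3$ and
$$\alpha=\tfrac12\min(s,1),\quad\kappa=\frac{\alpha}{4+4d},\quad J=\Big\lceil\frac1{\kappa\tau}\Big\rceil,\quad k_0=J+k_1+1,\quad M=2k_0+8.$$
The target bias is $r=\max\{n^{-1},\max_jr_j\}$.

Let $\mathbb B=C^M\times C^M\times C^\alpha$. Let $\mathcal U$ be the convex set of triples $(b,p,g)$ of $\mathbb B$-norm less than $\Lambda$ such that $I+\nabla^2b\succ I/\Lambda$ and $p,g$ are densities exceeding $1/\Lambda$. Choose $\Lambda$ so that every triple in the model meets these conditions with $\Lambda/2$. Choose dyadic cutoffs
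$$N_*\asymp m^{1/(4M+4d)},\qquad N_0\asymp m^{1/(4+4d)},\qquad N^*\asymp\max(N_0,n^{1/\alpha}),\quad N^*\ge N_0.$$

For one pair $(\mu,\nu)$, split the draws into $J+1$ batches of size $\lfloor m/(J+1)\rfloor$. Denote their empirical measures by $\hat\mu^{(l)},\hat\nu^{(l)}$, $0\le l\le J$. The pilot estimate is $(\tilde p,\tilde g)=(S_{N_*}\hat\mu^{(0)},S_{N_0}\hat\nu^{(0)})$. It is replaced by $(1,1)$ if it violates the conditions defining $\mathcal U$. For $l\ge1$, define
$$Z_{l,N_0}=\big(S_{N_*}\hat\mu^{(l)}-\tilde p,\ S_{N_0}\hat\nu^{(l)}-\tilde g\big),\qquad Z_{l,N}=\big(0,\Delta_N\hat\nu^{(l)}\big)\quad(N_0<N\le N^*).$$

Call a tuple of dyadic numbers in $[N_0,N^*]$ *admissible* if every choice of $j\ge2$ of its entries above $N_0$, sorted as $N_1\ge\dots\ge N_j$, satisfies
$$G:=(N_2\cdots N_j)^{1/(j-1)}\le r^{-1/(2+js)}. \tag{4}$$
The debiased loss is
$$\hat\ell(b)=\sum_{k=0}^J\frac1{k!}\sum_{(N_1,\dots,N_k)\ \mathrm{admissible}}D^k_{(p,g)}F(b,\tilde p,\tilde g)\,[Z_{1,N_1},\dots,Z_{k,N_k}]. \tag{5}$$
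We use $R_n=n^{-1}\sum_i\hat\ell_i$ in (3), with any prior that has a continuous positive density on $\Theta$. Let $\hat\theta$ minimize $R_n$.

**Proposition 1.** *Let $\partial$ be a derivative in $b$ of order between $0$ and $k_1$, along directions of unit $C^M$ norm. For large $n$, uniformly over the $b$ allowed in $\mathcal U$, and conditionally on $(\mu,\nu)$,*
$$|\mathbb E\,\partial\hat\ell(b)-\partial\ell(b)|\lesssim r,\qquad\mathbb E\,|\partial\hat\ell(b)-\partial\ell(b)|^2\lesssim m^{-2\kappa}+nr^2.$$

An individual loss may thus be very noisy. Rule (4) admits just as much noise as averaging over $n$ pairs can remove.

### 3.3 CONCENTRATION OF POSTERIOR DISTRIBUTION

#### 3.3.1 The Optimal Rate

**Theorem 1.** *Suppose $m\ge n^\tau$. Then $\sup_{\mathcal P}\mathbb E\|T_{\hat\theta}-T_0\|^2_{L^2(Q)}\lesssim\epsilon_{n,m}^2$. Moreover, for every $C_n\to\infty$,*
$$\sup_{P\in\mathcal P}\mathbb E\,\Pi_n\big(\|T_\theta-T_0\|_{L^2(Q)}>C_n\epsilon_{n,m}\big)\to0.$$

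No procedure does better.

**Theorem 2.** *For each $j\ge2$ there is $c_j>0$ such that, for all $n,m\ge1$,*
$$\inf_{\hat T}\sup_{P\in\mathcal P}\mathbb P\Big(\|\hat T-T_0\|_{L^2(Q)}\ge c_j(n^{-1/2}+r_j)\Big)\ge\frac14.$$
*For fixed $m$ and any $\eta>0$, the same holds with threshold $c_{m,\eta}n^{-\eta}$. Both statements remain true when every covariate is known to be uniform.*

The term $r_j$ has the following origin. Perturb the responses on cells of side $h$, with random amplitudes of size $h^s$. A change in the $j$th moment of the amplitudes moves the regression map by $h^{2+js}$. If the lower moments are unchanged, the change is visible only in cells that receive at least $j$ draws from one response. The total information is $nm^jh^{(j-1)d+2js}$, and setting it equal to one gives $r_j$.

**Corollary 1.** *For $m\ge n^\tau$, the minimax root mean squared error is of order $\epsilon_{n,m}$. For an arbitrary sequence $m=m(n)$, it is $O(n^{-1/2})$ if and only if $m\gtrsim n^\gamma$.*

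*Proof.* Since $r_j\le m^{-js/(d+2s)}$, only a bounded set of indices $j$ can have $r_j>n^{-1/2}$ when $m\ge n^\tau$. This gives the first claim. Let $\gamma_j$ be the $j$th fraction defining $\gamma$ in (1). Then
$$\sqrt n\,r_j=(n^{\gamma_j}/m)^{\frac{j(2+js)}{(j-1)d+2js}}, \tag{6}$$
and the outer exponent is at least $2s/(d+2s)$. Sufficiency follows from Theorem 1. Necessity follows from Theorem 2 with the maximizing $j$. □

#### 3.3.2 Comparison with Perfect Observations

Let $\Pi_n^\circ$ be the Gibbs posterior based on $R_n^\circ$. Put $H=\nabla^2R(\theta_0)$ and $\Sigma=\operatorname{Cov}(\nabla\ell_1(\theta_0))$.

**Theorem 3.** *Fix $P\in\mathcal P$ with $\theta_0$ interior, and suppose $m/n^\gamma\to\infty$. Then $H\succ0$, and in probability*
$$\|\Pi_n-\Pi_n^\circ\|_{TV}\to0,\qquad\big\|\Pi_n-N(\hat\theta,(\omega nH)^{-1})\big\|_{TV}\to0.$$
*Also $\sqrt n(\hat\theta-\theta_0)\Rightarrow N(0,H^{-1}\Sigma H^{-1})$. The matrices $\hat H=\nabla^2R_n(\hat\theta)$ and $\hat\Sigma=n^{-1}\sum_i\nabla\hat\ell_i(\hat\theta)^{\otimes2}$ are consistent for $H$ and $\Sigma$.*

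If $\Sigma\succ0$, the usual sandwich rescaling of posterior draws [Shaby, 2014] therefore gives credible ellipsoids with asymptotically exact coverage.

#### 3.3.3 Nonparametric Regression Maps

Now allow $T_0=\mathrm{id}+\nabla b_0$, with $b_0$ in
$$\mathcal T=\Big\{b:\ \textstyle\int b=0,\ \ I+\nabla^2b\succeq I/B,\ \ \|b\|_{C^k}\le B_k\text{ for all }k\Big\}.$$

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $m\ge n^\tau$. The minimax error over $\mathcal T$ is $\gtrsim\epsilon_{n,m}$. For every $\eta>0$, there are an estimated risk and a prior for which (3) contracts around $T_0$ in $L^2(Q)$ at rate $n^\eta\epsilon_{n,m}$, uniformly over the model.*

The minimax exponent is thus the same for one unknown scalar as for an unknown smooth map.

## 4 DISCUSSION

Leaving the error maps unspecified has a precise cost in dimension two and above. Root-$n$ inference requires $n^\gamma$ draws per measure, and a bounded number of draws allows no polynomial rate. The obstruction is that the function (11) below has nonzero derivatives of every order. For $d=1$ that function is quadratic.

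The results have limits. We work on the torus, and the upper bounds assume smooth covariate densities and known class constants, including $s$. We do not identify the sharp rate when $m$ grows more slowly than every power of $n$. Theorem 4 determines only the exponent. Finally, although (5) can be evaluated by solving (2) and finitely many linear elliptic equations, our constants are not optimized and we make no claim about numerical performance.

## References

- L. Birgé and P. Massart. Estimation of integral functionals of a density. *Ann. Statist.*, 1995.
- P. Bissiri, C. Holmes, and S. Walker. A general framework for updating belief distributions. *JRSS B*, 2016.
- N. Bourarach, G. Heck, and V. Patilea. Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes. arXiv:2612.35086, 2026.
- L. Caffarelli. The regularity of mappings with a convex potential. *J. Amer. Math. Soc.*, 1992.
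- V. Chernozhukov and H. Hong. An MCMC approach to classical estimation. *J. Econometrics*, 2003.
- S. Chewi, T. Maunu, P. Rigollet, and A. Stromme. Gradient descent algorithms for Bures–Wasserstein barycenters. *COLT*, 2020.
- D. Cordero-Erausquin. Sur le transport de mesures périodiques. *C. R. Acad. Sci. Paris*, 1999.
- L. Ghodrati and V. Panaretos. Distribution-on-distribution regression via optimal transport maps. *Biometrika*, 2022.
- L. Ghodrati and V. Panaretos. Transportation of measure regression in higher dimensions. arXiv:2305.17503, 2023.
- M. Giaquinta and L. Martinazzi. *An Introduction to the Regularity Theory for Elliptic Systems, Harmonic Maps and Minimal Graphs*. 2nd ed., 2012.
- G. Kerkyacharian and D. Picard. Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*, 1996.
- V. Koltchinskii and M. Li. Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129, 2023.
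- O. Lepski, A. Nemirovski, and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.
- P. Li, C. Zhu, and X. Chen. Smoothed estimation of Wasserstein barycenters. arXiv:2605.03300, 2026.
- T. Manole, S. Balakrishnan, J. Niles-Weed, and L. Wasserman. Plugin estimation of smooth optimal transport maps. *Ann. Statist.*, 2024.
- T. L. J. Ng. A generalized Bayesian approach to distribution-on-distribution regression. *UAI*, 2024.
- K. Nguyen, Y. Ni, and P. Mueller. Bayesian multiple multivariate distribution-distribution regression. arXiv:2601.02640, 2026.
- J. Niles-Weed and Q. Berthet. Minimax estimation of smooth densities in Wasserstein distance. *Ann. Statist.*, 2022.
- J. Niles-Weed and P. Rigollet. Estimation of Wasserstein distances in the spiked transport model. *Bernoulli*, 2022.
- J. Peng, F. Stijven, L. Wang, and P. Gilbert. Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling. arXiv:2606.10096, 2026.
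- J. Robins, L. Li, E. Tchetgen, and A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. arXiv:0805.3040, 2008.
- B. Shaby. The open-faced sandwich adjustment for MCMC using estimating functions. *J. Comput. Graph. Statist.*, 2014.
- N. Syring and R. Martin. Gibbs posterior concentration rates under sub-exponential type losses. *Bernoulli*, 2023.

# A PROOFS

## A.1 PROOF OF PROPOSITION 1

We first bound the derivatives of the transport cost. Every perturbation of a density below has mean zero.

**Lemma 1.** *The function $F$ has bounded derivatives up to order $k_0$ on $\mathcal U$. Let $q=2k_0$. Let $v_1,\dots,v_j$ be perturbations of $g$ alone, and let $e_1,\dots,e_l\in\mathbb B$, where $j\ge1$ and $j+l\le k_0$. Then*
$$|D^{j+l}F[v_1,\dots,v_j,e_1,\dots,e_l]|\lesssim\|v_1\|_{-1,2}\,\|v_2\|_{-1,q}\prod_{i=3}^j\|v_i\|_q\prod_{i=1}^l\|e_i\|_{\mathbb B}. \tag{7}$$
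*The factor involving $v_2$ is absent when $j=1$.*

*Proof.* Let $\rho=(\mathrm{id}+\nabla b)\#p$, and let $V$ solve (2). By the change of variables formula, $(b,p)\mapsto\rho$ has $k_0$ bounded derivatives as a map into $C^{k_0+3}$. Hence $(b,p,V)\mapsto\mathcal M(\rho,V)$ has $k_0$ bounded derivatives as a map into $C^\alpha$, for $V$ bounded in $C^{2+\alpha}$.

Cofactor matrices of gradients are divergence free, so $D_V\mathcal M=-L$, where
$$L=-\operatorname{div}(\mathbf A\nabla\,\cdot),\qquad\mathbf A=\rho(\mathrm{id}+\nabla V)\operatorname{cof}(I+\nabla^2V).$$
This operator is uniformly elliptic. Its coefficients are bounded in $C^\alpha$ in both divergence and nondivergence form. The Schauder and $L^t$ estimates [Giaquinta and Martinazzi, 2012, Chapters 5 and 7] give, on mean-zero functions and for $2\le t<\infty$,
$$\|L^{-1}f\|_{C^{2+\alpha}}\lesssim\|f\|_{C^\alpha},\qquad\|L^{-1}f\|_{W^{2,t}}\lesssim\|f\|_t,\qquad\|\nabla L^{-1}\operatorname{div}\mathbf f\|_t\lesssim\|\mathbf f\|_t. \tag{8}$$
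The usual lower-order terms are controlled by the energy estimate. By the implicit function theorem, $(b,p,g)\mapsto V\in C^{2+\alpha}$ has $k_0$ bounded derivatives. So does $F=\frac12\int|\nabla V|^2g$.

Normalize $\|e_i\|_{\mathbb B}=1$ for all $i$, and $\|v_i\|_q=1$ for $i\ge3$. For a set $\mathcal S$ of these directions, let $V_{\mathcal S}$ be the corresponding derivative of $V$. We claim that if $\mathcal S$ contains $k\ge1$ of the $v_i$, then $\|V_{\mathcal S}\|_{W^{2,q/k}}\lesssim1$.

For $\mathcal S=\{v_i\}$, this follows from $V_{\mathcal S}=-L^{-1}v_i$. For larger $\mathcal S$, differentiate (2). This expresses $LV_{\mathcal S}$ as a sum of bounded functions times products of factors $\nabla V_{\mathcal S'}$ or $\nabla^2V_{\mathcal S'}$, taken over disjoint proper subsets $\mathcal S'$. Factors containing no $v_i$ are bounded. Induction and Hölder's inequality bound each product in $L^{q/k}$, and (8) proves the claim. The product rule then gives $\|\mathbf A_{\mathcal S}\|_{q/k}\lesssim1$, with the supremum norm when $k=0$.

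Kantorovich duality gives $D_gF[v_1]=-\int Vv_1$. The derivative in (7) is therefore $\int\psi v_1$, where $-\psi$ is the derivative of $V$ in the remaining directions. It suffices to bound $\|\nabla\psi\|_2$, which has already been done for $j=1$. For $j\ge2$, differentiate $L^{-1}v_2$ to write $\nabla\psi$ as a sum of terms
$$(\nabla L^{-1}\operatorname{div})\mathbf A_{\mathcal S_1}\cdots(\nabla L^{-1}\operatorname{div})\mathbf A_{\mathcal S_k}\nabla L^{-1}v_2,$$
with disjoint sets $\mathcal S_i$. By (8) and Hölder's inequality, each term has $L^{q/(j-1)}$ norm $\lesssim\|v_2\|_{-1,q}$. Since $q/(j-1)\ge2$, the lemma follows. □

We also need a counting bound. The values of $G$ in (4) lie in a geometric progression. For each fixed value,
$$\sum_{N_1\ge\dots\ge N_j\ \text{with this }G}\frac G{N_1}\lesssim1. \tag{9}$$
Indeed, if $N_1=2^tG$, then every $\log_2(N_i/G)$ lies in $[-(j-2)t,t]$. This leaves at most $(jt+1)^j$ tuples, each of weight $2^{-t}$.

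*Proof of Proposition 1.* Derivatives in $b$ only add directions $e_i$ in Lemma 1, so we omit them. Write $f=(p,g)$ and $\tilde f=(\tilde p,\tilde g)$.

**Low frequencies.** Every empirical Fourier coefficient has error $O(m^{-1/2})$ in each $L^t(\mathbb P)$, $t<\infty$. Summing over coefficients bounds the $C^k$ sampling error of $S_N$ by $N^{k+d}m^{-1/2}$ in the same sense. This is $O(m^{-1/4})$ for $(N,k)=(N_*,M)$ and for $(N,k)=(N_0,1)$.

The smoothing bias of $g$ in $C^\alpha$ is $O(N_0^{-\alpha})=O(m^{-\kappa})$. The smoothing bias of $p$ is smaller than any power of $m$. So is the probability that the pilot is replaced, by Markov's inequality. Consequently, for each fixed $t$,
$$\mathbb E\|\tilde f-f\|_{\mathbb B}^t+\mathbb E\|Z_{l,N_0}\|_{\mathbb B}^t\lesssim m^{-\kappa t}.$$

**Bias.** Condition on the pilot. The batches are independent, so taking expectations in (5) replaces each $Z_{l,N}$ by its mean $z_N$. These means satisfy $\sum_N\|z_N\|_{\mathbb B}\lesssim1$. Their sum is $f'-\tilde f$, where $f'=(S_{N_*}p,S_{N^*}g)$ and $\|f'-f\|_{\mathbb B}\lesssim1/n$.

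If all tuples were retained, we would obtain the order-$J$ Taylor polynomial of $F$ at $\tilde f$, evaluated at $f'$. Its expected distance from $F(b,f)$ is $\lesssim m^{-\kappa(J+1)}+1/n\lesssim r$.

Every omitted tuple contains entries $N_1\ge\dots\ge N_j$ that violate (4). Use them as the $v_i$ in (7). They contribute at most a constant times
$$(N_1N_2)^{-1}\prod_{i\le j}N_i^{-s}\le G^{-2-js}\,\frac G{N_1}.$$
The other entries have summable $\mathbb B$-norms. By (9), the sum over $G>r^{-1/(2+js)}$ is $O(r)$.

**Second moment.** For $N>N_0$, write $Z_{l,N}=z_N+W_{l,N}$ and expand (5). We have $\sum_{N>N_0}\|z_N\|_{\mathbb B}\lesssim m^{-\kappa}$. The terms with no $W$ therefore sum to $\ell+O_{L^2}(m^{-\kappa})$.

Consider a term with $j\ge1$ factors $W_1,\dots,W_j$, at frequencies $N_1\ge\dots\ge N_j$. Condition on the pilot and on the other arguments. The term is then multilinear in independent, centred, finite-dimensional vectors, so its second moment depends only on their covariances. We may thus replace the $W_i$ by independent Gaussian trigonometric polynomials with the same covariances.

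Since $g$ is bounded, $\operatorname{Var}W_i(x)\lesssim N_i^d/m$. The Gaussian versions therefore satisfy
$$\mathbb E\|W_i\|_q^2\lesssim\frac{N_i^d}m,\qquad\mathbb E\Big(\int\psi W_1\Big)^2\lesssim\frac{\|\Delta_{N_1}\psi\|_2^2}m\lesssim\frac{\|\nabla\psi\|_2^2}{mN_1^2}.$$
Apply the second bound conditionally on $W_2,\dots,W_j$, with $\psi$ as in the proof of Lemma 1. Then apply the first bound. The remaining arguments contribute factors whose $L^2$ norms are summable over their frequencies.

For $j=1$, the total $L^2$ norm is $O(m^{-1/2})$. For $j\ge2$, the $W_i$ contribute at most a constant times
$$m^{-j/2}(N_1N_2)^{-1}G^{(j-1)d/2}\le m^{-j/2}\,G^{(j-1)d/2-2}\,\frac G{N_1}.$$
By admissibility, these frequencies satisfy (4). We sum using Minkowski's inequality and (9). If $(j-1)d\le4$, the sum is $\lesssim m^{-1}\log n\lesssim m^{-\kappa}$. Otherwise it is at most a constant times
$$m^{-j/2}\,r^{-\frac{(j-1)d-4}{2(2+js)}}\le\sqrt n\,r.$$
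The last inequality is equivalent to $r\ge r_j$. □

## A.2 PROOF OF THEOREM 1

The next lemma combines the variance inequality of Chewi et al. [2020] with a stability bound of Manole et al. [2024]. We include the short proof.

**Lemma 2.** *In both the parametric and the nonparametric model, $R(b)-R(b_0)\asymp\|\nabla(b-b_0)\|_2^2$, where $T_0=\mathrm{id}+\nabla b_0$.*

*Proof.* Let $S=\mathrm{id}+\nabla u$ with $\lambda I\preceq\nabla S\preceq\lambda'I$. For $y=S(z_0)$, the function $z\mapsto\frac12|z-y|^2+u(z)$ on $\mathbb R^d$ is minimized at $z_0$. Its excess at $z$ lies between $\frac\lambda2|z-z_0|^2$ and $\frac{\lambda'}2|z-z_0|^2$. Put
$$\mathcal E=\tfrac12d_{\mathcal W}^2(\rho,S\#\rho_0)-\tfrac12d_{\mathcal W}^2(\rho_0,S\#\rho_0)+\int u\,d(\rho-\rho_0).$$
Integrate the lower bound over an optimal coupling $(X,Y)$ of $\rho$ and $S\#\rho_0$. Integrate the upper bound over an optimal coupling of $\rho$ and $\rho_0$. In both cases use lifts to $\mathbb R^d$ that realize the torus distance. This gives
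$$\tfrac\lambda2d_{\mathcal W}^2(\rho,\rho_0)\le\tfrac\lambda2\mathbb E|X-S^{-1}Y|^2\le\mathcal E\le\tfrac{\lambda'}2d_{\mathcal W}^2(\rho,\rho_0).$$

Take $T=\mathrm{id}+\nabla b$, $\rho=T\#\mu$ and $\rho_0=T_0\#\mu$. With $S=T_\epsilon$, the integral of $u$ has mean zero, so $R(b)-R(b_0)\asymp\mathbb E\,d_{\mathcal W}^2(\rho,\rho_0)$. With $S=T_0^{-1}$, we have $Y\sim\mu$ and $X=T(Y)$, so $d_{\mathcal W}(\rho,\rho_0)\asymp\|T-T_0\|_{L^2(\mu)}$. □

*Proof of Theorem 1.* Write $\epsilon=\epsilon_{n,m}$. Apply Proposition 1 to the independent pairs and integrate over $\Theta$. The Sobolev embedding $H^{K+3}(\Theta)\subset C^3(\Theta)$ gives
$$\mathbb E\|R_n-R_n^\circ\|_{C^3}^2\lesssim r^2+m^{-2\kappa}/n,\qquad\mathbb E\|R_n^\circ-R\|_{C^3}^2\lesssim1/n. \tag{10}$$
Thus $A_n=\sup_\Theta|\nabla(R_n-R)|$ satisfies $\mathbb EA_n^2\lesssim\epsilon^2$. With $t=|\theta-\theta_0|$, Lemma 2 yields
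$$ct^2-A_nt\le R_n(\theta)-R_n(\theta_0)\le Ct^2+A_nt.$$
Hence $|\hat\theta-\theta_0|\le A_n/c$, which proves the first claim.

The event $A_n\le\sqrt{C_n}\,\epsilon$ has probability tending to one uniformly. On this event, integrate $e^{-\omega n(R_n(\theta)-R_n(\theta_0))}$ against the prior. The integral over $t>C_n\epsilon$ is $\lesssim n^{-K/2}e^{-c'C_n^2n\epsilon^2}$. The integral over $t\le n^{-1/2}$ is $\gtrsim n^{-K/2}e^{-C'\sqrt{C_n}\,n\epsilon^2}$. Their ratio tends to zero because $n\epsilon^2\ge1$. □

## A.3 PROOF OF THEOREM 2

Throughout this section $\mu$ is uniform, and $d_H$ denotes the Hellinger distance.

**Lemma 3.** *Fix integers $j\ge2$ and $A\ge1$. For all small $h$ with $1/h\in\mathbb N$, there are two laws in $\mathcal P$ with parameters $0$ and $(\delta,0,\dots,0)$, where $\delta\asymp h^{2+js}$, under which the observations from one pair satisfy*
$$d_H^2\lesssim\binom mjh^{(j-1)d+2js}\exp(Cmh^{d+2s})+h^A.$$

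*Proof.* Constants may depend on $j$ and $A$, but not on $h$ or $m$. Put $\bar k=A+\lceil s\rceil+2$. Let $a=a_0h^s$ and $\delta=\delta_0h^2a^j$, where $a_0,\delta_0\le1$ are small constants chosen below.

**Step 1: a radial perturbation.** Fix a nonzero function $\zeta\ge0$ in $C_c^\infty((1/8,1/4))$. For small $|t|$, set
$$\Psi_t(x)=\big(|x|^d+t\zeta(|x|)\big)^{1/d}\,x/|x|.$$
Then $\det\nabla\Psi_t=1+t\chi$, where $\chi(x)=\zeta'(|x|)/(d|x|^{d-1})$ has integral zero. Thus $\Psi_t$ pushes the density $1+t\chi$ to Lebesgue measure.

Since the map is radial, $\Psi_t=\mathrm{id}+\nabla v_t$ and $\Psi_t^{-1}=\mathrm{id}+\nabla u_t$. The potentials are smooth in $(t,x)$, and they vanish when $t=0$ or $|x|\ge1/4$. Start from $\int u_t=-d^{-1}\int z\cdot\nabla u_t$, substitute $z=\Psi_t(x)$, and integrate by parts in the radius. With $c_d$ the volume of the unit ball, we obtain
$$\mathcal I(t):=\int u_t=\text{const}+\frac{c_d}{d+1}\int_0^{1/4}\big(\varrho^d+t\zeta(\varrho)\big)^{1+1/d}\,d\varrho. \tag{11}$$
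Since $1+1/d$ is not an integer and $\zeta\ge0$, we have $\mathcal I^{(j)}(0)\ne0$.

**Step 2: random responses.** Let $\mathcal L$ be the lattice $h\mathbb Z^d$ in $\mathbb T^d$, shifted uniformly at random. Let $\mathsf L_j$ be the Legendre polynomial of degree $j$, and let $w$ satisfy $\|w\|_{C^{\bar k}}\le1/2$. Given $\mathcal L$, draw independent amplitudes $\xi_x\in[-1,1]$, $x\in\mathcal L$, with densities $\frac12(1+w(x)\mathsf L_j)$. Define
$$g^w(y)=1+a\sum_{x\in\mathcal L}\xi_x\,\chi\big((y-x)/h\big).$$
We generate the $\xi_x$ from independent uniform variables by the quantile transform. Their densities are at least $1/4$. So, for fixed uniform variables, $\xi_x$ is a smooth function of $w(x)$ with bounded derivatives.

For $V$ solving (2), put $U(\rho,g)(z)=-\min_y\{\frac12|y-z|^2+V(y)\}$. Then $\mathrm{id}+\nabla U(\rho,g)$ is the optimal map from $\rho$ to $g$. Up to a constant, $U(1,g^w)=h^2\sum_xu_{a\xi_x}((\cdot-x)/h)$. Averaging gives
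$$\mathbb E\,U(1,g^w)=\text{const}+h^2a^j\,\mathsf k_h*w, \tag{12}$$
where $\mathsf k_h=h^{-d}\mathsf k(\cdot/h)$ and $\mathsf k=\frac12a^{-j}\int_{-1}^1u_{a\xi}\mathsf L_j(\xi)\,d\xi$.

The polynomial $\mathsf L_j$ is orthogonal to all polynomials of lower degree. Taylor's formula therefore shows that $\mathsf k$ is smooth, bounded uniformly in $a$, and supported in the ball of radius $1/4$. By (11), $\sigma=\int\mathsf k$ tends to a nonzero limit as $a\to0$.

**Step 3: changing the source.** Let $\rho_\delta=(\mathrm{id}+\delta\nabla\phi_1)\#1$, and define
$$\Gamma(w)=\mathbb E\big[U(\rho_\delta,g^w)-U(1,g^w)\big].$$
We claim that
$$\|\Gamma(w)\|_{C^{\bar k}}\lesssim\delta. \tag{13}$$
Each realization oscillates at scale $h$, so the averaging is essential here.

Write $\rho^z=\rho_\delta(\cdot+z)$ and $g_z=g^{w(\cdot+z)}$. The lattice is stationary and $U$ commutes with translations. Hence
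$$\Gamma(w)(z)=\mathbb E\big[U(\rho^z,g_z)(0)-U(1,g_z)(0)\big]. \tag{14}$$
Fix the lattice and the uniform variables. Varying $z$ now changes only the amplitudes in $g_z$, and leaves the positions fixed.

Use the norm $\|f\|_X=\sum_{l\le\bar k+1}h^l\|\nabla^lf\|_{C^\alpha}$ for densities, and $\|\nabla^2V\|_X$ for mean-zero potentials. Multiplication is bounded on $X$ uniformly in $h$. By the chain rule, $\mathcal M$ has $\bar k+1$ uniformly bounded derivatives near $(1,0)$, when $\rho$ is measured in $C^{2\bar k+6}$.

The derivative of $\mathcal M$ in $V$ at $(1,0)$ is the Laplacian. Its inverse is bounded uniformly in $h$, by the Schauder estimate applied to each derivative. The implicit function theorem therefore gives a solution map $\mathcal V(\rho,g)$ for (2) near $(1,1)$. Both the radius of its domain and the bounds on its first $\bar k+1$ derivatives are independent of $h$.

For $k\le\bar k$,
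$$\|\partial_z^k(g_z-1)\|_X\lesssim ah^{-\alpha}\to0,\qquad\|\partial_z^k(\rho^z-1)\|_{C^{2\bar k+6}}\lesssim\delta.$$
Put $V_z^0=\mathcal V(1,g_z)$ and
$$V_z^1=\mathcal V(\rho^z,g_z)-V_z^0=\int_0^1D_\rho\mathcal V\big(1+t(\rho^z-1),g_z\big)[\rho^z-1]\,dt.$$
It follows that $\|\nabla^2\partial_z^kV_z^1\|_X\lesssim\delta$. The potential $V_z^0$ is explicit: it is the sum of the rescaled $v_{a\xi_x}$, centred to have mean zero.

Consider the rescaled functions $f_0(z,y)=h^{-2}V_z^0(hy)$ and $f_1(z,y)=\delta^{-1}V_z^1(hy)$. Their mixed derivatives are bounded up to order $\bar k$ in $z$ and order $\bar k+3$ in $y$, and those of $f_0$ are $O(a)$. For $0\le t\le\delta/h^2$, the function $\frac12|y|^2+f_0+tf_1$ is uniformly convex in $y$. Its minimizer $y(z,t)$ thus has bounded $z$-derivatives up to order $\bar k$. By the envelope theorem, the quantity inside the expectation in (14) equals
$$-h^2\int_0^{\delta/h^2}f_1\big(z,y(z,t)\big)\,dt.$$
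This proves (13).

The same bounds give $\|\nabla^lV\|_\infty\lesssim ah^{2-l}$ for $1\le l\le\bar k+3$, for either source $1$ or $\rho_\delta$. Inverting the map at scale $h$ gives these bounds for $U$ as well. By interpolation, $\|\nabla U\|_{C^{1+s}}\le Ca_0$. Choose $a_0$ so that these maps satisfy the norm and convexity bounds of Assumption 2.

**Step 4: centring the errors exactly.** The first law has parameter $0$ and response $g^0$. Its error map has mean identity by (12).

For the second law, define the operators
$$\mathcal Kf=\sigma^{-1}\mathsf k_h*f,\qquad\mathcal R=I-\mathcal K^2,\qquad\mathcal A=\mathcal K\sum_{l=0}^{A-1}\mathcal R^l.$$
They are bounded on each $C^k$ uniformly in $h$. Moreover $\mathcal K\mathcal A=I-\mathcal R^A$ and $\|\mathcal Rf\|_{C^k}\lesssim h\|f\|_{C^{k+1}}$.

By (13), for small $\delta_0$ the map
$$w\mapsto-(h^2a^j\sigma)^{-1}\mathcal A\,\Gamma(w)$$
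sends the ball $\{\|w\|_{C^{\bar k}}\le1/2\}$ into itself. It is continuous and compact, because $\Gamma$ is continuous into $C^0$ and $\mathcal K$ has a smooth kernel. Schauder's fixed-point theorem gives a fixed point $w$. By (12), at this point
$$\mathbb E\,U(\rho_\delta,g^w)=\text{const}+e,\qquad e=\mathcal R^A\Gamma(w),\qquad\|e\|_{C^{2+s}}\lesssim\delta h^A.$$

Let the error potential be $U(\rho_\delta,g^w)$ with probability $1-h^A$, and $-(h^{-A}-1)e$ with probability $h^A$. The latter has $C^{2+s}$ norm $O(\delta)$, so it also satisfies the bounds of Assumption 2. The mean error map is now exactly the identity. This defines a law in $\mathcal P$ with parameter $(\delta,0,\dots,0)$, whose response is $g^w$ with probability $1-h^A$.

**Step 5: the Hellinger distance.** The exceptional component adds $O(h^A)$ to $d_H^2$. It remains to compare $m$ draws from $g^w$ with $m$ draws from $g^0$.

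Reveal the lattice and, for each draw, the cube of side $h$ centred at a lattice point that contains it. Every cube has mass $h^d$, so this information has the same law in both cases. Given it, the positions in different cubes are independent.

Consider a cube centred at $x$ that contains $k$ draws. Let $f_w$ and $f_0$ now denote the two joint densities of their rescaled positions. With $\beta_l=\frac12\int_{-1}^1\xi^l\mathsf L_j(\xi)\,d\xi$, we have
$$f_w-f_0=w(x)\sum_{\mathcal S\subset\{1,\dots,k\},\ |\mathcal S|\ge j}a^{|\mathcal S|}\beta_{|\mathcal S|}\prod_{i\in\mathcal S}\chi(y_i).$$
The summands are orthogonal because $\int\chi=0$. Under the first law $\mathbb E\xi_x=0$, so Jensen's inequality gives
$$f_0\ge\exp\sum_{i\le k}\mathbb E\log\big(1+a\xi_x\chi(y_i)\big)\ge e^{-Cka^2}.$$
Therefore
$$d_H^2(f_w,f_0)\le\int\frac{(f_w-f_0)^2}{f_0}\le e^{Cka^2}\sum_{l\ge j}\binom kl(Ca^2)^l\lesssim\binom kja^{2j}e^{C'ka^2}.$$
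The count $k$ has law $\mathrm{Bin}(m,h^d)$, for which
$$\mathbb E\binom kje^{\lambda k}=\binom mj(h^de^\lambda)^j\big(1+h^d(e^\lambda-1)\big)^{m-j}.$$
Take $\lambda=C'a^2$. Squared Hellinger distance is subadditive over products, so summing over the $h^{-d}$ cubes proves the lemma. □

*Proof of Theorem 2.* Let $A=(j-1)d+2js$ and $1/h=\lceil C_0(nm^j)^{1/A}\rceil$, with $C_0$ large. Then $(mh^{d+2s})^j\le h^d/n\le1$. Lemma 3 gives $d_H^2\lesssim C_0^{-A}/n$ for one pair. For large $C_0$, the two laws of the full data are within total variation $1/2$. Their parameters differ by $\delta\asymp r_j$, so Le Cam's two-point inequality gives the bound $r_j$.

For fixed $m$, take $j=m+1$, so that $\binom mj=0$. Take $A\ge(2+js)/\eta$ and $1/h=\lceil C_0n^{1/A}\rceil$. The same argument gives the bound $n^{-\eta}$.

For the bound $n^{-1/2}$, write $T^t=\mathrm{id}+t\nabla\phi_1$ and fix a small $t_0>0$. Let $\nu=T^{t_0\xi}\#\mu$, where $\xi\sim\mathrm{Bernoulli}(\pi)$ and $\pi\in[1/4,3/4]$. The map
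$$T_\epsilon=T^{t_0\xi}\circ(T^{t_0\pi})^{-1}=\frac\xi\pi\,\mathrm{id}+\Big(1-\frac\xi\pi\Big)(T^{t_0\pi})^{-1}$$
is a gradient, is close to the identity, and has mean identity. So this law belongs to $\mathcal P$, with parameter $(t_0\pi,0,\dots,0)$. The data depend on $\pi$ only through $n$ Bernoulli variables. Comparing $\pi=1/2$ with $\pi=1/2+cn^{-1/2}$ gives the bound. The larger of $n^{-1/2}$ and $r_j$ is at least half their sum, which finishes the proof. □

## A.4 PROOF OF THEOREM 3

By (6), $r=o(n^{-1/2})$. Hence (10) gives $\sqrt n\|R_n-R_n^\circ\|_{C^3}\to0$ in probability. By Lemma 2, $\nabla R(\theta_0)=0$ and $H\succ0$. The rest is the standard argument for quasi-posteriors [Chernozhukov and Hong, 2003].

Put $\Xi_n=\sqrt n\nabla R_n^\circ(\theta_0)$, so that $\Xi_n\Rightarrow N(0,\Sigma)$. Uniformly for $t$ in compact sets,
$$n\big\{R_n(\theta_0+t/\sqrt n)-R_n(\theta_0)\big\}=t^\top\Xi_n+\tfrac12t^\top Ht+o_P(1).$$
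By Section A.2, the left side is at least $c|t|^2-O_P(1)|t|$ on the whole parameter set. Both statements also hold for $R_n^\circ$.

It follows that $\sqrt n(\hat\theta-\theta_0)=-H^{-1}\Xi_n+o_P(1)$. By dominated convergence, both rescaled posteriors are within $o_P(1)$ of $N(-H^{-1}\Xi_n,(\omega H)^{-1})$ in total variation.

Consistency of $\hat H$ follows from (10). Proposition 1 and the Sobolev embedding give $\mathbb E\|\hat\ell_i-\ell_i\|_{C^1}^2\to0$. So we may replace $\hat\ell_i$ by $\ell_i$ in $\hat\Sigma$. The gradients $\nabla\ell_i$ are uniformly bounded and Lipschitz, and the law of large numbers gives $\hat\Sigma\to\Sigma$. □

## A.5 PROOF OF THEOREM 4

The class $\mathcal T$ contains $t\cos(2\pi x_1)$ for small $|t|$, so the lower bound follows from Corollary 1.

For the upper bound, we prove contraction at rate $n^{4\eta}\epsilon$, where $\epsilon=\epsilon_{n,m}$ and $\eta<1/4$ is arbitrary. Use the loss of Section 3.2 with $k_1=\lceil1/\eta\rceil$. Fix an integer $M'\ge M+d/\eta$, and let
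$$\mathcal T'=\mathcal T+\{e:\|e\|_{C^{M'}}\le c_0\}.$$
Take $c_0$ small and $\Lambda$ large, so that every $b\in\mathcal T'$ is allowed in $\mathcal U$. By the Kolmogorov–Tikhomirov entropy bound, $\mathcal T$ and $\mathcal T'$ each have a $1/n$-net in $C^M$ of log-cardinality $O(n^\eta)$. Let the prior be uniform on the net of $\mathcal T$.

**The estimated risk.** Split the pairs into $\lceil C_1n^\eta\rceil$ groups of equal size. At each point $b$ of the net of $\mathcal T'$, take the median of the group averages of $\hat\ell_i(b)$.

By Proposition 1 and Chebyshev's inequality, each average is within $Cn^\eta\epsilon$ of $R(b)$ with probability at least $3/4$. For large $C_1$, Hoeffding's inequality and a union bound show that all the medians have this accuracy, with probability tending to one uniformly. We work on this event.

Consider the functions of $b$ whose derivatives up to order $k_1$ obey the bounds that Lemma 1 gives for $R$. Let $\check R_n$ be one whose largest discrepancy from the medians is within $1/n$ of the infimum. Since $R$ is a candidate,
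$$\sup_{\mathcal T'}|\check R_n-R|\lesssim n^\eta\epsilon.$$

**Contraction.** Let $b\in\mathcal T$ and $\|e\|_{C^{M'}}\le c_0$. Apply the Landau–Kolmogorov inequality to $x\mapsto(\check R_n-R)(b+xe)$ on $[-1,1]$. Since $\epsilon\ge n^{-1/2}$,
$$|D(\check R_n-R)(b)[e]|\lesssim(n^\eta\epsilon)^{1-1/k_1}\le n^{2\eta}\epsilon.$$

Put $t=\|\nabla(b-b_0)\|_2$. The class $\mathcal T$ is convex and bounded in every $C^k$, so interpolation gives $\|b-b_0\|_{C^{M'}}\lesssim t^{1-\eta}$. For $t\ge n^{-1/2}$, Lemma 2 then yields
$$\check R_n(b)-\check R_n(b_0)\ge ct^2-Cn^{3\eta}\epsilon\,t.$$
Some atom of the prior lies within $1/n$ of $b_0$ in $C^M$. It has mass at least $e^{-Cn^\eta}$, and its estimated risk is at most $\check R_n(b_0)+C/n$. The posterior mass of $\{t>n^{4\eta}\epsilon\}$ is therefore at most $\exp(C'n^\eta-c'n^{1+8\eta}\epsilon^2)$, which tends to zero. □
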